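\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dv}{div}

\title{The optimal convergence exponent of pseudo-reversible normalizing flows for stochastic dynamical systems, uniformly in the initial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a pseudo-reversible normalizing flow can converge to the law of a $d$-dimensional stochastic differential equation (SDE). The existing convergence theorem for this model gives no rate and rests on hypotheses about the approximating networks themselves. We remove these hypotheses and find the optimal exponent. The SDE is assumed to be uniformly elliptic, with a diffusion matrix of smoothness $s>1$ that has a limit at infinity, and a drift that is linear up to a bounded term of smoothness $s-1$. We construct a globally invertible encoder and decoder, each with one hidden layer of $N$ tanh neurons and a linear skip connection. After a fixed number of round trips through the two networks (two if $s\ge2$), the Kullback--Leibler divergence from the true law is at most $N^{-2s/d+\varepsilon}$, for all initial distributions at once. The exponent is twice the one obtained by treating the transition density as a general function of $2d$ variables. We also prove a lower bound of order $(N\log N)^{-2s/d}$ for a single initial state. Thus a model that serves every initial distribution attains the same exponent as the best model built for just one.
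\end{abstract}

\section{Introduction}

Many computations with stochastic differential equations (SDEs) keep the dynamics fixed and vary the initial distribution. Examples are scans over the initial temperature of a plasma and over the release point of a pollutant. A surrogate for the transition density serves all such cases at once. However, the transition density depends on $2d$ variables, whereas the density for one initial distribution depends on $d$. Since approximation rates deteriorate with the number of variables, one may expect a reusable surrogate to need the square of the size of a single-use one. This paper shows that it does not.

We work with the pseudo-reversible normalizing flow (PR-NF) of Yang, Wang, del-Castillo-Negrete, Cao and Zhang \cite{Yang}. It consists of an encoder and a separate decoder, both conditioned on the initial state, which are trained to be approximate inverses; see \cite{Keller,Draxler} for related models. Theorem 4.9 of \cite{Yang} asserts that single-hidden-layer networks can make the Kullback--Leibler (KL) divergence from a fixed target arbitrarily small. It assumes a Gaussian tail bound and a bi-Lipschitz exact transport map. It also assumes a density-ratio bound for the encoder and a score bound for the decoder, which are not verified for the networks used. It gives no relation between the error and the width. The analysis was carried over to conditional distributions in \cite{Yang2}. For other transport models, rates have been derived from the regularity of an exact map \cite{Baptista} and from the analyticity of densities on a cube \cite{Zech}. More recent work treats KL convergence of bi-Lipschitz flows \cite{Iske}, constructive conditional flows \cite{Geshkovski}, and flows that learn transition densities from the Fokker--Planck equation \cite{Saporiti,Zeng}. We know of no earlier result that identifies the optimal KL exponent for a flow representing the transition density of an SDE.

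We strengthen the theorem of \cite{Yang} in three ways. First, we make no hypothesis on the networks. We construct them as diffeomorphisms of $\R^d$ and control their tails. For convergence without a rate, a Gaussian upper bound on the target is then enough (Corollary \ref{cor:qual}). Second, for elliptic SDEs of smoothness $s$ as in Assumption \ref{ass:sde}, we prove that one pair of networks of width $N$ achieves
\[
\sup_{\text{initial distributions}}\KL(\text{true law}\,\|\,\text{generated law})\le N^{-2s/d+\varepsilon}
\]
(Theorem \ref{thm:main}). The Markov property gives the exact encoder $s$ derivatives in the initial state and $s$ derivatives in the final state simultaneously, up to an arbitrarily small loss, and a single hidden layer can exploit this. Inversion does not preserve that structure, and for the decoder alone we obtain the exponent $s/d$. The full exponent is recovered by passing each sample through the two networks a fixed number of times. Third, we show that $2s/d$ cannot be improved, even for one initial state (Theorem \ref{thm:lower}). For the plain decoder this lower bound allows weights of arbitrary size and does not require invertibility.

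The closest precedent for the reduction from $2d$ to $d$ is due to L\"offler and Picard \cite{Loeffler}. They obtained it for $L^2$ estimation of transition densities on the torus, using the decay of singular values and a spectral estimator. We use instead hyperbolic cross approximation \cite{Dung}, which has been applied to deep networks in \cite{Montanelli,Suzuki}; rates for one hidden layer under ordinary smoothness go back to Mhaskar \cite{Mhaskar}. The round trip is an instance of defect correction \cite{Stetter}, and an iteration of the same form was used by Hong et al.\ \cite{Hong} to invert decoders. Our lower bound adapts the reduction of sigmoids to rational functions from \cite{Bartlett,Maiorov}.

Section \ref{sec:setting} fixes the problem and the notation, and Section \ref{sec:model} describes the model and the round-trip correction. Section \ref{sec:analysis} contains the upper and lower bounds. Section \ref{sec:examples} applies them to specific equations.

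\section{Problem setting}\label{sec:setting}

Let $\cD\subset\R^d$ be bounded, and consider
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0\in\cD,\quad t\in[0,T].
\end{equation}
We write $x$ for the initial state, $y$ for the state at time $T$, and $p(y|x)$ for the transition density. If $X_0$ has law $\mu$, then $X_T$ has the density $p_\mu(y)=\int p(y|x)\,\mu(dx)$.

Let $Z$ be a standard normal vector in $\R^d$, independent of $X_0$. We denote both its law and its density by $\gamma$. A \emph{sampler} is a map $G(x,z)$. We write $\nu^G_x$ for the law of $G(x,Z)$ and $\nu^G_\mu$ for the law of $G(X_0,Z)$. By the joint convexity of the KL divergence,
\begin{equation}\label{eq:error}
\mathcal{E}(G):=\sup_{\mu}\KL(p_\mu\,\|\,\nu^G_\mu)=\sup_{x\in\cD}\KL\big(p(\cdot|x)\,\|\,\nu^G_x\big),
\end{equation}
where $\mu$ ranges over all probability measures on $\cD$. This is the error we want to bound.

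We put $Q_R=[-R,R]^d$, fix $R_0\ge1$ with $\cD\subset Q_{R_0}$, and set $U=Q_{R_0+1}$. For $s=m+\alpha$ with $m$ an integer and $0<\alpha\le1$, the space $\cC^s$ consists of the functions whose derivatives up to order $m$ are bounded and $\alpha$-H\"older continuous. In particular, $\cC^1$ means bounded and Lipschitz. For maps of $(x,y)$ or $(x,z)$, the symbols $\nabla$ and $\partial_k$, composition and inversion all refer to the second argument. Such a map is \emph{triangular} if its $k$th component depends only on $x$ and the first $k$ coordinates of the second argument.

\section{The PR-NF model with round-trip correction}\label{sec:model}

\subsection{The model's architecture}

The encoder $h(x,y)$ and the decoder $g(x,z)$ are taken from the class $\cN_N$ of maps
\begin{equation}\label{eq:net}
(x,y)\mapsto \Lambda y+v_0+\sum_{j=1}^N v_j\tanh\big(w_j\cdot(x,y)+\beta_j\big),
\end{equation}
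with parameters $\Lambda\in\R^{d\times d}$, $v_j\in\R^d$, $w_j\in\R^{2d}$ and $\beta_j\in\R$. This is the network used in the experiments of \cite{Yang}, plus the skip connection $\Lambda y$. Some unbounded term is necessary. Without it, $g(x,Z)$ is bounded, and the KL divergence is infinite for every positive target density.

\subsection{The loss function}

We use the two losses of \cite{Yang} in continuous form. We evaluate them at each initial state and integrate over all of $\R^d$:
\begin{align}
\cL_1(x)&=-\int p(y|x)\log\big(\gamma(h(x,y))\,|\det\nabla h(x,y)|\big)\,dy,\\
\cL_2(x)&=\int p(y|x)\Big(|(g\circ h)(x,y)-y|^2+|\det\nabla(g\circ h)(x,y)-1|\Big)dy.
\end{align}
The population training loss is the average of $\cL_1+\lambda\cL_2$ over $x$. Let $H(x)=-\int p(y|x)\log p(y|x)\,dy$. When $h(x,\cdot)$ is a diffeomorphism of $\R^d$,
\begin{equation}\label{eq:L1KL}
\cL_1(x)-H(x)=\KL\big(p(\cdot|x)\,\|\,\nu_x^{h^{-1}}\big).
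\end{equation}

\subsection{Round-trip correction}

In \cite{Yang} the sampler is $g$, and the encoder plays no role after training. We keep the encoder and use it to adjust the latent variable. For an integer $n\ge0$, define
\begin{equation}\label{eq:iter}
z^{(0)}=z,\qquad z^{(j+1)}=z^{(j)}+z-(h\circ g)(x,z^{(j)}),\qquad G_n(x,z)=g(x,z^{(n)}).
\end{equation}
Thus $G_0=g$ is the original sampler. At a fixed point $z^*$ of the iteration, $g(x,z^*)=h^{-1}(x,z)$.

\subsection{Discussion on the computational cost}

The correction introduces no parameters and leaves the loss unchanged. One sample of $G_n$ takes $2n+1$ network evaluations, or $\mathcal{O}((n+1)(Nd+d^2))$ operations, and requires no Jacobians. The number $n$ needed below depends only on the smoothness of the coefficients, and not on the dimension or the accuracy.

\section{Convergence analysis of the PR-NF model}\label{sec:analysis}

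The analysis has five stages. Section \ref{sec:reg} proves mixed regularity of the exact diffeomorphism. Section \ref{sec:exist} approximates it and its inverse by invertible networks. Section \ref{sec:loss} bounds the losses, and Section \ref{sec:kl} bounds the KL divergence of the generated law. Section \ref{sec:lower} proves the lower bound.

\subsection{Regularity of the target diffeomorphism}\label{sec:reg}

\begin{assum}\label{ass:sde}
Let $s>1$. The coefficients $a=\sigma\sigma^\top$ and $b(t,y)=B(t)y+b_0(t,y)$, with $a,B,b_0$ continuous, satisfy
\[
a\ge\kappa^{-1}I,\qquad \|a(t,\cdot)\|_{\cC^s}\le\kappa,\qquad \|b_0(t,\cdot)\|_{\cC^{s-1}}\le\kappa,\qquad |B(t)|\le\kappa
\]
for a constant $\kappa$ and all $t\in[0,T]$. Moreover, $|a(t,y)-a_\infty(t)|\le\varpi(|y|)$ for a matrix function $a_\infty$ and a function $\varpi$ that decreases to zero.
\end{assum}

We call $(d,s,\kappa,\varpi,T,R_0)$ the \emph{data}. All estimates for the SDE below are uniform over equations with the same data.

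We first normalize the equation. Rescale time so that $T=1$. Let $\Xi'=B\Xi$ with $\Xi(0)=I$, and let $\Sigma=\int_0^1\Xi^{-1}a_\infty\Xi^{-\top}dt$. The process $\Sigma^{-1/2}\Xi(t)^{-1}X_t$ satisfies Assumption \ref{ass:sde}, with new data, and
\begin{equation}\label{eq:normal}
B=0,\qquad \int_0^1a_\infty(t)\,dt=I.
\end{equation}
This changes $x$ and $y$ by fixed invertible linear maps, which can be absorbed in the parameters of $h$ and $g$. The iteration \eqref{eq:iter}, the KL divergences and $\cL_1-H$ are unaffected, and $\cL_2$ changes by at most a constant factor. We therefore assume Eq.~\eqref{eq:normal} in the proofs.

We need two published facts. The first concerns the transition density $p(t,x;t',y)$ between arbitrary times. It exists, is a continuous weak solution of both Kolmogorov equations, and satisfies
\begin{equation}\label{eq:aronson}
p(t,x;t+\tau,y)\ge C^{-1}\tau^{-d/2}\exp(-C|y-x|^2/\tau);
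\end{equation}
see \cite{Aronson} and \cite[Theorem 1.2]{Menozzi}. The second is an interior estimate. Let $r>1$ be a noninteger, let $a$ be uniformly elliptic, and let $a,b_1,b_2$ be bounded in $\cC^{r-1}$ uniformly in time. Then continuous weak solutions of $\partial_tu=\dv(\frac12a\nabla u+b_1u)+b_2\cdot\nabla u$ satisfy
\begin{equation}\label{eq:schauder}
\|u(t_1,\cdot)\|_{\cC^r(y+Q_\ell)}\le C_\ell\int_{t_1-1/4}^{t_1}\int_{y+Q_{\ell+1}}|u|.
\end{equation}
For $r<2$ this combines local boundedness \cite{AronsonSerrin} with the Schauder estimate for coefficients that are irregular in time \cite{Dong}. Larger $r$ follow by differentiating the equation in space. For $r<s$, Eq.~\eqref{eq:schauder} applies to the forward equation, where $b_1=\frac12\dv a-b$ and $b_2=0$. It also applies to the time-reversed backward equation, where $b_1=0$ and $b_2=b-\frac12\dv a$.

From now on $r=m+\alpha>1$ is a noninteger, with $0<\alpha<1$. For a box $V$, the mixed norm $\|u\|_{\cM^r(U\times V)}$ is the largest of the sup norms of the derivatives $\partial_x^i\partial_y^ju$ with $|i|\le m$ and $|j|\le m$, and of their $\alpha$-H\"older difference quotients in $x$, in $y$, and in both variables successively. Up to constants independent of the size of $V$, this norm is submultiplicative, dominates the norm of $\cC^r(U\times V)$, and is dominated by the supremum of the norms on $U\times(V\cap(y+Q_1))$, $y\in V$. The chain rule gives
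\begin{equation}\label{eq:chain}
\|\Psi(u)\|_{\cM^r}\le C\,(1+\|u\|_{\cM^r})^{2m+2}\max_{j\le 2m+2}\ \sup_{{\rm range}(u)}|\Psi^{(j)}|.
\end{equation}

We call $u$ \emph{tame} if for every $\eta>0$ there is $C_\eta$ such that $\|u\|_{\cM^r(U\times Q_R)}\le C_\eta e^{\eta R^2}$ for all $R\ge1$. We abbreviate such a bound by $e^{o(R^2)}$. Sums and products of tame functions are tame. By Eq.~\eqref{eq:chain}, if $u$ is tame and $u\ge e^{-o(R^2)}$ on $U\times Q_R$, then $1/u$ and $\log u$ are tame. A conditional density $p(y|x)$, $x\in U$, is called \emph{$r$-regular} if $\rho(x,y)=p(y|x)/\gamma(y)$ and $1/\rho$ are tame.

\begin{lemma}\label{lem:kernel}
Under Assumption \ref{ass:sde} and Eq.~\eqref{eq:normal}, the transition density is $r$-regular for every noninteger $r\in(1,s)$.
\end{lemma}

\begin{proof}
We begin with a tail bound. Given $\eta>0$, choose $\ell>0$ with $\varpi(\ell)\le\eta$. Let $\chi$ be smooth, constant on $(-\infty,\ell]$, equal to the identity on $[\ell+1,\infty)$, and such that $0\le\chi'\le1$. For a unit vector $e$, It\^o's formula shows that $\chi(e\cdot X_t)$ has bounded drift. Since $\chi'(e\cdot X_t)=0$ when $|X_t|\le\ell$, its quadratic variation is at most $\int_0^1(e\cdot a_\infty e+\eta)\,dt=1+\eta$. The exponential martingale inequality gives
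\[
\PP_{t,x}(e\cdot X_{t'}\ge u)\le\exp\Big(-\frac{(u-C_\eta)^2}{2(1+\eta)}\Big),\qquad u\ge C_\eta,
\]
for $0\le t\le t'\le1$ and $x\in Q_{R_0+2}$. Taking $e=y/|y|$, we get
\begin{equation}\label{eq:tail}
\sup_{t,t',x}\PP_{t,x}(X_{t'}\in y+Q_2)\le e^{-|y|^2/2+o(|y|^2)}.
\end{equation}

The Chapman--Kolmogorov identity $p(y|x)=\int p(0,x;\frac12,v)\,p(\frac12,v;1,y)\,dv$ writes $p$ as an integral of products of a function of $x$ and a function of $y$. The mixed norm of such a product is at most a constant times the product of the two $\cC^r$ norms. Apply Eq.~\eqref{eq:schauder} to each factor, and then integrate out $v$ by the same identity. This gives
\[
\|p\|_{\cM^r(U\times(y+Q_1))}\le C\int_0^{1/4}\!\!\int_{Q_{R_0+2}}\int_{3/4}^1\PP_{t,x}(X_{t'}\in y+Q_2)\,dt'\,dx\,dt.
\]
Since $\|1/\gamma\|_{\cC^r(y+Q_1)}\le Ce^{|y|^2/2+C|y|}$, Eq.~\eqref{eq:tail} shows that $\rho$ is tame.

For the lower bound, fix $\tau\in(0,\frac12)$ and $x\in U$. Let $\PP$ be the law of the solution on $[0,1-\tau]$, and let $\PP'$ be its law when $a_\infty(t)y$ is added to the drift. Under $\PP'$, the vector $X_t-\int_0^ta_\infty(t')y\,dt'$ has a second moment bounded independently of $t,x,y$. Let $|y|\to\infty$. Then $|X_t|\to\infty$ in $\PP'$-probability for each $t>0$, and the event $\Omega=\{|X_{1-\tau}-y|\le2\kappa\tau|y|\}$ satisfies $\PP'(\Omega)\to1$. Girsanov's theorem and dominated convergence give
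\[
\KL(\PP'\|\PP)=\frac12\,\E'\!\int_0^{1-\tau}(a_\infty y)\cdot a(t,X_t)^{-1}(a_\infty y)\,dt\le\frac{|y|^2}{2}+o(|y|^2).
\]
By data processing, $\PP'(\Omega)\log(1/\PP(\Omega))\le\KL(\PP'\|\PP)+\log2$. Using Eq.~\eqref{eq:aronson} on $[1-\tau,1]$, we obtain
\[
p(y|x)\ge C^{-1}e^{-4C\kappa^2\tau|y|^2}\,\PP(\Omega)\ge\exp\Big(-\frac{|y|^2}{2}-4C\kappa^2\tau|y|^2-o(|y|^2)\Big).
\]
Here $\tau$ is arbitrary, and Eq.~\eqref{eq:aronson} covers bounded $y$. Hence $\rho\ge e^{-o(R^2)}$ on $U\times Q_R$.
\end{proof}

Let $f(x,\cdot)$ be the Knothe--Rosenblatt map from $p(\cdot|x)$ to $\gamma$. Its $k$th component is $f_k=\Phi^{-1}(F_k)$, where $F_k$ is the conditional distribution function of $y_k$ given $x,y_1,\dots,y_{k-1}$, and $\Phi$ is the standard normal distribution function, with density $\phi$. For $r$-regular $p$, this is a triangular diffeomorphism of $\R^d$, and $p=\gamma(f)\det\nabla f$. We write $\bar f=f^{-1}$. The next lemma transfers the regularity of $p$ to these two maps.

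\begin{lemma}\label{lem:KR}
Let $p$ be $r$-regular and $1\le k\le d$. Then:
\begin{enumerate}
\item[(a)] $f_k$, $\partial_kf_k$ and $1/\partial_kf_k$ are tame.
\item[(b)] On $U\times Q_R$, both $|f(x,y)-y|$ and $|\bar f(x,z)-z|$ are uniformly $o(R)$.
\item[(c)] The norms of $\bar f_k$, $\partial_k\bar f_k$ and $1/\partial_k\bar f_k$ in $\cC^r(U\times Q_R)$ are at most $e^{o(R^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_k=\int\rho\prod_{j>k}\phi(y_j)\,dy_j$, so that $\rho_0=1$. Integrating the bound $C_\eta e^{\eta(R^2+\sum_{j>k}y_j^2)}$ with $\eta<\frac12$ shows that $\rho_k$ is tame. Restricting the integral to the unit cube gives $\rho_k\ge e^{-o(R^2)}$. Hence $w=\rho_k/\rho_{k-1}$ and $1/w$ are tame, and $F_k=\int_{-\infty}^{y_k}w\phi$.

We work on the part of $U\times Q_R$ where $y_k\le1$. The part where $y_k\ge-1$ is treated in the same way with $1-F_k$ in place of $F_k$, and the two parts overlap. We have $F_k=\phi(y_k)v$, where
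\[
v=\int_0^\infty w(x,y_1,\dots,y_{k-1},y_k-u)\,e^{y_ku-u^2/2}\,du.
\]
The mixed norm of the integrand is at most $C_\eta e^{\eta(R+u)^2}(1+u)^{m+1}e^{u-u^2/2}$, so $v$ is tame on this region. Restricting to $u\le1$ gives $v\ge e^{-o(R^2)}$. Thus $\log F_k$ is tame on this region, and
\[
\log F_k=-y_k^2/2+o(R^2),\qquad 1-F_k\ge\int_1^2w\phi\ge e^{-o(R^2)}.
\]
The second relation gives $f_k\le o(R)$. Since $\log\Phi(t)=-\frac12\min(t,0)^2+\mathcal{O}(\log(2+|t|))$, the first then gives $f_k=y_k+o(R)$.

Write $f_k=\Psi(\log F_k)$ with $\Psi(l)=\Phi^{-1}(e^l)$. Then $\Psi'=(\Phi/\phi)(\Psi)$ and $\Psi''=(1+\Psi\Psi')\Psi'$, so every derivative of $\Psi$ is a polynomial in $\Psi$ and $\Psi'$. For $-2R\le t\le o(R)$, the ratio $(\Phi/\phi)(t)=\int_0^\infty e^{tu-u^2/2}du$ lies between $1/(CR)$ and $e^{o(R^2)}$. Eq.~\eqref{eq:chain} and the identity $\partial_kf_k=\Psi'(\log F_k)\,w/v$ now prove (a).

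We have shown (b) for $f$. It implies $|f(x,y)-y|_\infty\le|y|_\infty/2$ for large $|y|$. Hence $\bar f(x,Q_R)\subset Q_{2R}$ for large $R$, and (b) follows for $\bar f$.

For (c), differentiate $f(x,\bar f(x,z))=z$ up to $m$ times in $(x,z)$. Because $\nabla f$ is triangular, each derivative of $\bar f$ is a polynomial in the $1/\partial_jf_j$ and the derivatives of $f$ of order at most $m$, evaluated at $(x,\bar f)$. In particular, $\bar f$ has Lipschitz constant $e^{o(R^2)}$ on $U\times Q_R$, and the $\cC^r$ bound for $\bar f$ follows from (a). The other two bounds follow from $\partial_k\bar f_k=(1/\partial_kf_k)\circ\bar f$ and the chain rule.
\end{proof}

Part (c) gives only ordinary smoothness, because inversion does not preserve mixed smoothness. For example, the map $u(y)-x$ has the inverse $u^{-1}(x+z)$, in which derivatives in $x$ and in $z$ fall on the same function.

\subsection{Existence of invertible approximations to the diffeomorphism}\label{sec:exist}

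Fix $\delta\in(0,\frac1{10})$, and let $K$ be a large resolution parameter. A quantity is \emph{negligible} if it is $\mathcal{O}(K^{-\beta})$ for every $\beta$. For $0\le d_1,d_2\le d$, consider the hyperbolic cross
\[
\Gamma_K=\{(\xi,\zeta)\in\R^{d_1}\times\R^{d_2}:(1+|\xi|_\infty)(1+|\zeta|_\infty)\le K\}.
\]
We first show that about $K^d$ neurons reproduce all frequencies in $\Gamma_K$.

\begin{lemma}\label{lem:tanh}
Let $\beta>0$, and let $K$ be sufficiently large in terms of $d,\delta,\beta$. Let $u(v)=\int_{\Gamma_K}e^{i\omega\cdot v}\,\mathfrak m(d\omega)$ be real-valued, where $\mathfrak m$ is a complex measure of total variation at most one. There is a scalar network $\tilde u$ of the form \eqref{eq:net}, without skip connection, with at most $K^{d+4d\delta}$ neurons and parameters bounded by $K^2$, such that
\[
\|u-\tilde u\|_{W^{2,\infty}([-1,1]^{d_1+d_2})}\le K^{-\beta}.
\]
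\end{lemma}

\begin{proof}
It suffices to approximate every $e^{i\omega\cdot v}$, $\omega\in\Gamma_K\setminus\{0\}$, by a combination of one fixed family of neurons, with bounded coefficients that are measurable in $\omega$. We can then integrate against $\mathfrak m$ and take the real part.

Let $k$ be the first index at which $|\omega_k|$ is maximal. Put $\tau=\omega_k$ and $\vartheta=\omega/\tau$. Let $L\le2K$ be the least power of two with $L\ge\max(1,|\tau|)$, and put $\Delta=K^{-\delta}/L$.

We first discretize the direction. In each coordinate $j\ne k$, interpolate the function $\vartheta\mapsto e^{i\tau\vartheta\cdot v}$ by a polynomial at $J$ consecutive points of $\Delta\mathbb{Z}$, starting from $\Delta\lfloor\vartheta_j/\Delta\rfloor$. This expresses $e^{i\omega\cdot v}$ as a combination of functions $e^{i\tau\vartheta'\cdot v}$, where $|\vartheta'|_\infty\le2$ and the sum of the absolute coefficients is at most $C_J$. The error in $W^{2,\infty}$ is at most $C_J\Delta^JL^{J+2}\le4C_JK^{2-\delta J}$. We fix $J$ with $\delta J\ge\beta+3$.

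Next we count the nodes $\vartheta'$ that can occur for given $L$ and $k$. One of the two blocks of coordinates contains $k$. Each of its other coordinates, of which there are at most $d-1$, takes at most $C_JLK^\delta$ values. In the other block we have $|\vartheta_j|\le4K/L^2$. This is trivial for $L=1$, and for $L>1$ it follows from $|\tau|>L/2$ and the definition of $\Gamma_K$. So each coordinate in that block takes at most $C_JK^{1+\delta}/L$ values. The number of nodes is therefore at most
\begin{equation}\label{eq:count}
C_J(LK^\delta)^{d-1}(K^{1+\delta}/L)^d=C_JK^{d+(2d-1)\delta}/L.
\end{equation}

It remains to approximate $e^{i\tau t}$ for $|t|\le4d$. The function $\psi(t)=\tanh(t+1)-\tanh(t-1)$ has the Fourier transform $\hat\psi(\omega)=2\pi\sin\omega/\sinh(\pi\omega/2)$, which is bounded below on $[-1,1]$. Poisson summation gives
\[
L\Delta\sum_{j\in\mathbb{Z}}e^{i\tau j\Delta}\,\psi\big(L(t-j\Delta)\big)=\sum_{l\in\mathbb{Z}}\hat\psi\big(\tau/L+2\pi lK^\delta\big)\,e^{i(\tau+2\pi l/\Delta)t}.
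\]
The functions $\hat\psi,\psi,\psi',\psi''$ decay exponentially. Hence the terms with $l\neq0$, and those with $|j\Delta|>4d+K^\delta$, have a negligible sum in $W^{2,\infty}([-4d,4d])$. Dividing by $\hat\psi(\tau/L)$, we approximate $e^{i\tau t}$ with bounded coefficients by $CLK^{2\delta}$ neurons that depend on $L$ but not on $\tau$.

Substitute $t=\vartheta'\cdot v$, multiply by the count \eqref{eq:count}, and sum over the $\mathcal{O}(\log K)$ pairs $(L,k)$. For large $K$ this gives at most $K^{d+4d\delta}$ neurons, with weights and biases of size $\mathcal{O}(K^{1+\delta})$.
\end{proof}

We now put
\[
R=A\sqrt{\log K},
\]
where the constant $A\ge1$ will be chosen last. We write $P\lesssim P'$ if $P\le K^{o(1)}P'$ as $K\to\infty$, uniformly in $x\in\cD$ and in the other variables on the stated set. Thus $e^{o(R^2)}\lesssim1$. The letter $c$ denotes exponents that depend only on $d$ and, for statements about $G_n$, on $n$. In particular, \emph{$c$ does not depend on $A$}. All statements are for sufficiently large $K$, and the threshold may depend on $A$.

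Closeness on a compact set says nothing about invertibility on $\R^d$. In the next lemma a small number of extra neurons, inactive where the mass lies, enforce monotonicity everywhere else.

\begin{lemma}\label{lem:nets}
Let $p$ be $r$-regular. There are triangular networks $h$ and $g$ of the form \eqref{eq:net}, with at most $K^{d+5d\delta}$ neurons and parameters bounded by $K^c$, that have the following properties.
\begin{enumerate}
\item[(a)] Their skip matrices are triangular with diagonal entries at least $2$. Moreover, $\partial_kh_k\ge1/K$ and $\partial_kg_k\ge1/K$ on $\cD\times\R^d$. Hence $h(x,\cdot)$ and $g(x,\cdot)$ are diffeomorphisms of $\R^d$ for $x\in\cD$.
\item[(b)] If $e=h_k-f_k$ or $e=\partial_k(h_k-f_k)$, then $|e|\lesssim K^{-r}$ and $|\nabla e|\lesssim K^{-(r-1)}$ on $\cD\times Q_{4R}$.
\item[(c)] If $e=g_k-\bar f_k$ or $e=\partial_k(g_k-\bar f_k)$, then $|e|\lesssim K^{-r/2}$ and $|\nabla e|\lesssim K^{-(r-1)/2}$ on $\cD\times Q_{4R}$.
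\end{enumerate}
If $p$ does not depend on $x$, the networks can be chosen independent of $x$, with the exponents of (b) also in (c).
\end{lemma}

\begin{proof}
Multiply $f_k$ by a smooth cutoff, with bounded derivatives, that equals one on $Q_{R_0}\times[-20R,20R]^k$ and is supported inside $U\times[-21R,21R]^k$. Call the product $u$. By Lemma \ref{lem:KR}, both $u$ and $\partial_ku$ have mixed norm $\lesssim1$ on $\R^d\times\R^k$.

Let $P_j^x$ and $P_l^y$, $j,l\ge0$, be the Littlewood--Paley operators in the two variables, with frequencies in $|\xi|_\infty\le2^{j+1}$ and $|\zeta|_\infty\le2^{l+1}$. The usual estimate for H\"older functions, applied in each variable, gives
\[
\|P_j^xP_l^yv\|_\infty+2^{-l}\|\nabla P_j^xP_l^yv\|_\infty\le C\,2^{-r(j+l)}\|v\|_{\cM^r}.
\]
Put $u_K=\sum_{2^{j+l}\le K}P_j^xP_l^yu$. The operators commute with $\partial_k$. Summing over $2^{j+l}>K$, with $v=u$ and with $v=\partial_ku$, shows that $u_K$ satisfies the bounds in (b) on $\cD\times Q_{20R}$.

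For $\bar f_k$ we use Lemma \ref{lem:KR}(c) and the ordinary Littlewood--Paley decomposition in $(x,z)$, keeping the blocks with $2^j\le\sqrt K$. This gives the bounds in (c). If $p$ does not depend on $x$, we omit that variable and keep the blocks with $2^j\le K$.

In each case the Fourier transform of the truncation is supported in $\Gamma_{9K}$. It is $\lesssim1$ pointwise, so its $L^1$ norm is $\lesssim K^d$. Rescale the variables by $20R$ and apply Lemma \ref{lem:tanh}, with $9K(20R)^2$ in place of $K$ and $\beta=r+d+1$. We obtain a network $\tilde u_k$, depending only on $x$ and the first $k$ coordinates, that satisfies the same error bounds on $\cD\times Q_{20R}$. Its width and parameters are at most $K^c$. Therefore $|\partial_k\tilde u_k|\le K^{c_0}$ everywhere, with $c_0=c_0(d)$.

We now enforce monotonicity. Put $\Delta=K^{-2\delta}$ and
\[
V(t)=\frac\Delta2\sum_{|j\Delta|\le9R}\tanh\big(K^\delta(t-j\Delta)\big),\qquad S(t)=4K^{c_0}\big(t-V(t)\big).
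\]
The terms of $V'$ are positive. If they are summed over all $j\in\mathbb{Z}$, Poisson summation shows that the result is $1$ up to an error that is negligible in $W^{1,\infty}(\R)$. The terms with $|t-j\Delta|\ge R$ have a negligible sum, and so do their derivatives. Also $V(0)=0$. Consequently:
\begin{itemize}
\item $S$ is negligible in $W^{2,\infty}([-8R,8R])$;
\item the negative part of $S'$ is negligible on $\R$;
\item $S'(t)\ge2K^{c_0}$ for $|t|\ge10R$.
\end{itemize}
Define
\[
h_k(x,y)=\tilde u_k(x,y)+S(y_k)+\sum_{j<k}S(y_j+y_k),
\]
and define $g_k$ in the same way. The added terms use $\mathcal{O}(RK^{2\delta})$ neurons and do not affect (b) or (c) on $Q_{4R}$. The $k$th diagonal entry of the skip matrix is $4kK^{c_0}$.

If $\max_{j\le k}|y_j|\le20R$, then $\partial_kh_k\ge\partial_kf_k-K^{-r+o(1)}\ge1/K$, since $1/\partial_kf_k\lesssim1$. Otherwise, either $|y_k|\ge10R$ or $|y_j+y_k|\ge10R$ for some $j<k$. In that case $\partial_kh_k\ge2K^{c_0}-K^{c_0}-1\ge1$. The same argument applies to $g$. Finally, a smooth triangular map whose diagonal derivatives have a positive lower bound is a diffeomorphism of $\R^d$, as one sees by solving for one coordinate at a time.
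\end{proof}

\subsection{Convergence rate of the loss function}\label{sec:loss}

We need to pass from estimates on maps to estimates on densities. Let $0<\theta\le r$. We call a sampler $G$, depending on $K$, \emph{$\theta$-accurate} if for each $x\in\cD$ the map $G(x,\cdot)$ is smooth, triangular and onto $\R^d$, and
\begin{gather}
|\nabla G|\le K^c,\qquad |z|\le K^c(1+|G(x,z)|)\qquad\text{on }\cD\times\R^d,\label{eq:global}\\
|(f\circ G)(x,z)-z|+\sum_k|\partial_k(f\circ G)_k(x,z)-1|\lesssim K^{-\theta}\qquad\text{on }\cD\times Q_{2R}.\label{eq:local}
\end{gather}
Global injectivity is not required.

\begin{lemma}\label{lem:stab}
Let $p$ be $r$-regular and let $G$ be $\theta$-accurate. For each $x\in\cD$ there is a positive function $q$ with $\nu_x^G\ge q(y)\,dy$ such that
\begin{equation}\label{eq:q}
\Big|\log\frac{p(y|x)}{q(y)}\Big|\lesssim K^{-\theta}\ \text{ on }Q_R,\qquad q(y)=e^{-K^c(1+|y|^2)}\ \text{ off }Q_R.
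\end{equation}
If $A$ is sufficiently large in terms of $c$ and $r$, then $\mathcal{E}(G)\lesssim K^{-2\theta}$.
\end{lemma}

\begin{proof}
We suppress $x$ and write $\nu=\nu_x^G$. Since $\partial_k(f\circ G)_k=((\partial_kf_k)\circ G)\,\partial_kG_k$, Eq.~\eqref{eq:local} shows that the diagonal derivatives of $G$ are positive on $Q_{2R}$. So $G$ is injective there. By Lemma \ref{lem:KR}(b), $G=\bar f\circ(f\circ G)$ differs from the identity by $o(R)$ on $Q_{2R}$. The intermediate value theorem, applied one coordinate at a time, gives $Q_R\subset G(Q_{2R})$. Also $G(Q_{R/2})\subset Q_R$.

For $y=G(z)\in Q_R$ with $z\in Q_{2R}$, put $q(y)=\gamma(z)/\det\nabla G(z)$. Then $\nu\ge q\,dy$ on $Q_R$, and $\int_{Q_R}q\ge\gamma(Q_{R/2})$. Moreover,
\[
\frac{p(y)}{q(y)}=\frac{\gamma((f\circ G)(z))}{\gamma(z)}\prod_k\partial_k(f\circ G)_k(z).
\]
Together with Eq.~\eqref{eq:local} and $R\lesssim1$, this proves the first part of Eq.~\eqref{eq:q}.

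Let $\Omega$ be a Borel subset of $\{j\le|y|<j+1\}$. Since $G$ is onto and $K^c$-Lipschitz, the Lebesgue measures satisfy $|\Omega|\le K^{cd}|G^{-1}(\Omega)|$. By Eq.~\eqref{eq:global}, $|z|\le K^c(j+2)$ on $G^{-1}(\Omega)$. Hence
\[
\nu(\Omega)\ge(2\pi)^{-d/2}K^{-cd}\,e^{-K^{2c}(j+2)^2/2}\,|\Omega|.
\]
After increasing $c$, we may therefore define $q$ off $Q_R$ as in Eq.~\eqref{eq:q}.

Put $l=\log(p/q)$. Since $\nu\ge q\,dy$, we have $\KL(p\|\nu)\le\int pl$. For $|l|\le1$ we have $l\le l^2+1-e^{-l}$. Thus
\[
\int_{Q_R}pl\le\sup_{Q_R}l^2+1-\int_{Q_R}q\le K^{-2\theta+o(1)}+2d\,e^{-R^2/8}.
\]
Regularity gives $p\le Ce^{-|y|^2/4}$, so the integral over the complement of $Q_R$ is at most $CK^ce^{-R^2/8}=CK^{c-A^2/8}$. It suffices to take $A^2\ge8(c+2r)$.
\end{proof}

We can now give a quantitative form of \cite[Theorems 4.6 and 4.7]{Yang}.

\begin{theorem}\label{thm:loss}
Let Assumption \ref{ass:sde} hold and let $\varepsilon>0$. For all $N$ sufficiently large in terms of $\varepsilon$ and the data, there are $h,g\in\cN_N$ with parameters bounded by $N^{c(d)}$ such that, for every $x\in\cD$, the maps $h(x,\cdot)$ and $g(x,\cdot)$ are diffeomorphisms of $\R^d$ and
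\[
0\le\cL_1(x)-H(x)\le N^{-2s/d+\varepsilon},\qquad \cL_2(x)\le N^{-s/(2d)+\varepsilon}.
\]
\end{theorem}

\begin{proof}
Fix a noninteger $r\in(1,s)$. By Lemma \ref{lem:kernel}, we may take the networks of Lemma \ref{lem:nets} with $K=N^{1/(d+5d\delta)}$.

We claim that $h^{-1}$ is $r$-accurate. The matrix $\nabla h$ is triangular, with entries at most $K^c$ and diagonal entries at least $1/K$. Also $|h(x,y)|\le K^c(1+|y|)$. This gives Eq.~\eqref{eq:global}. Since $|h-y|=o(R)$ on $Q_{3R}$, the intermediate value theorem gives $h^{-1}(Q_{2R})\subset Q_{3R}$. Lemmas \ref{lem:KR}(a) and \ref{lem:nets}(b) give
\begin{equation}\label{eq:hf}
|f-h|\lesssim K^{-r},\qquad\Big|\frac{\partial_kf_k}{\partial_kh_k}-1\Big|\lesssim K^{-r}\qquad\text{on }\cD\times Q_{4R},
\end{equation}
and Eq.~\eqref{eq:local} follows. By Lemma \ref{lem:stab} and Eq.~\eqref{eq:L1KL}, $0\le\cL_1-H\lesssim K^{-2r}$ for large $A$.

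For $y\in Q_R$, the points $h(x,y)$ and $f(x,y)$ lie in $Q_{2R}$. There $\bar f_k$ and $\partial_k\bar f_k$ have Lipschitz constants $\lesssim1$. Comparing $g\circ h$ with $\bar f\circ f={\rm id}$ by Lemma \ref{lem:nets}, we get
\[
|g\circ h-y|\lesssim K^{-r/2},\qquad|((\partial_kg_k)\circ h)\,\partial_kh_k-1|\lesssim K^{-r/2}.
\]
The determinant of $\nabla(g\circ h)$ is the product of these diagonal entries. Using the parameter bounds off $Q_R$, we conclude that
\begin{equation}\label{eq:L2pt}
|g\circ h-y|^2+|\det\nabla(g\circ h)-1|\le
\begin{cases}K^{-r/2+o(1)},&y\in Q_R,\\ K^c(1+|y|^2),&y\notin Q_R.\end{cases}
\end{equation}
Integration against $p$ gives $\cL_2\lesssim K^{-r/2}$ for large $A$. It remains to choose $r$ close to $s$ and $\delta$ close to zero.
\end{proof}

\subsection{Convergence rate of the KL divergence}\label{sec:kl}

Theorem \ref{thm:loss} shows that the encoder already has the exponent $2s/d$. The following lemma shows how the round trips pass this accuracy on to the samples.

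\begin{lemma}\label{lem:trip}
Let $h$ and $g$ be the networks of Lemma \ref{lem:nets}, and fix $n\ge0$. The sampler $G_n$ in Eq.~\eqref{eq:iter} is $\theta_n$-accurate, with
\[
\theta_n=\min\Big\{r,\ \frac{r+n(r-1)}2\Big\}.
\]
If $p$ does not depend on $x$, then $G_0$ is $r$-accurate.
\end{lemma}

\begin{proof}
We suppress $x$. On $Q_{3R}$, both $g$ and $\bar f$ take values in $Q_{4R}$. Let $(u,\tilde u)$ be either $(f_k,h_k)$ or $(\partial_kf_k,\partial_kh_k)$. Lemmas \ref{lem:KR} and \ref{lem:nets} give $|\tilde u\circ g-u\circ\bar f|\lesssim K^{-r/2}$ on $Q_{3R}$. The gradient of this difference is
\[
\big((\nabla\tilde u-\nabla u)\circ g\big)\nabla g+\big(\nabla u\circ g-\nabla u\circ\bar f\big)\nabla g+(\nabla u\circ\bar f)(\nabla g-\nabla\bar f).
\]
The three terms are $\lesssim K^{-(r-1)}$, $K^{-\frac r2\min(1,r-1)}$ and $K^{-(r-1)/2}$, respectively. The last bound is the largest.

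Put $E=h\circ g-{\rm id}$. By triangularity,
\[
E_k=h_k\circ g-f_k\circ\bar f,\qquad \partial_kE_k=((\partial_kh_k)\circ g)\,\partial_kg_k-((\partial_kf_k)\circ\bar f)\,\partial_k\bar f_k.
\]
All factors here and their gradients are $\lesssim1$. The preceding estimates and Lemma \ref{lem:nets}(c) therefore give
\begin{equation}\label{eq:E}
|E|+|\partial_kE_k|\lesssim K^{-r/2},\qquad|\nabla E|+|\nabla\partial_kE_k|\lesssim K^{-(r-1)/2}\qquad\text{on }Q_{3R}.
\end{equation}

The iteration reads $z^{(j+1)}=z-E(z^{(j)})$. Each iterate is a triangular function of $z$, and it stays in $Q_{3R}$ if $z\in Q_{2R}$. Fix $k$ and put $t_j=\partial z_k^{(j)}/\partial z_k$. Then $t_0=1$ and $t_{j+1}=1-\partial_kE_k(z^{(j)})\,t_j$, so $|t_j|\le2$. For $j\ge1$,
\begin{align*}
z^{(j)}-z^{(j+1)}&=E(z^{(j)})-E(z^{(j-1)}),\\
t_j-t_{j+1}&=\big(\partial_kE_k(z^{(j)})-\partial_kE_k(z^{(j-1)})\big)t_j+\partial_kE_k(z^{(j-1)})\,(t_j-t_{j-1}).
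\end{align*}
Let $e_j=|z^{(j)}-z^{(j+1)}|+|t_j-t_{j+1}|$. By Eq.~\eqref{eq:E}, $e_0\lesssim K^{-r/2}$ and $e_j\lesssim K^{-(r-1)/2}e_{j-1}$. Hence $e_n\lesssim K^{-(r+n(r-1))/2}$. Now
\[
(h\circ G_n)(z)=z+z^{(n)}-z^{(n+1)},\qquad\partial_k(h\circ G_n)_k=1+t_n-t_{n+1}.
\]
Since $G_n(Q_{2R})\subset Q_{4R}$, Eq.~\eqref{eq:hf} lets us replace $h$ by $f$ with an additional error $\lesssim K^{-r}$. This proves Eq.~\eqref{eq:local}. If $p$ does not depend on $x$, the same argument gives $e_0\lesssim K^{-r}$.

It remains to check the global conditions. The Lipschitz bound follows from the chain rule. Let $\Lambda_h$ and $\Lambda_g$ be the skip matrices, and put $\Lambda=\Lambda_h\Lambda_g$. Since $\tanh$ is bounded, $(h\circ g)(z)-\Lambda z$ is bounded by $K^c$ on $\R^d$. By induction on $n$,
\[
|G_n(z)-\Lambda_gM_nz|\le K^c,\qquad M_n=\sum_{j=0}^n(I-\Lambda)^j.
\]
Each diagonal entry $\lambda$ of $\Lambda$ is at least $4$. The corresponding entry of $M_n$ is $(1-(1-\lambda)^{n+1})/\lambda$, whose modulus is at least one. Thus the triangular matrix $\Lambda_gM_n$ has an inverse of norm at most $K^c$, which completes Eq.~\eqref{eq:global}. Finally, a bounded continuous perturbation of an invertible linear map is onto, by Brouwer's theorem.
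\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:sde} hold, let $n\ge0$ be an integer, and let $\varepsilon>0$. For all $N$ sufficiently large in terms of $n$, $\varepsilon$ and the data, the networks $h,g\in\cN_N$ in Theorem \ref{thm:loss} can be chosen so that
\begin{equation}\label{eq:main}
\sup_\mu\KL\big(p_\mu\,\|\,\nu_\mu^{G_n}\big)\le N^{-\alpha_n+\varepsilon},\qquad\alpha_n=\frac{\min\{2s,\ s+n(s-1)\}}{d},
\end{equation}
where the supremum is over all probability measures on $\cD$. In particular, $\alpha_n=2s/d$ for $n\ge s/(s-1)$, and $n=2$ suffices for every $s\ge2$.

For one prescribed $\mu$, there is an invertible decoder $g\in\cN_N$, independent of $x$, that achieves $\KL(p_\mu\|\nu_\mu^{g})\le N^{-2s/d+\varepsilon}$ without correction.
\end{theorem}

\begin{proof}
Take the networks in the proof of Theorem \ref{thm:loss}, with $A$ also large enough for Lemma \ref{lem:stab} to apply to $G_n$. This is possible because the exponent $c$ in Eq.~\eqref{eq:global} does not depend on $A$. Lemmas \ref{lem:stab} and \ref{lem:trip} give $\mathcal{E}(G_n)\lesssim K^{-2\theta_n}$, where $K=N^{1/(d+5d\delta)}$. As $r\uparrow s$ and $\delta\downarrow0$, the exponent $2\theta_n/(d+5d\delta)$ tends to $\alpha_n$. This proves Eq.~\eqref{eq:main}.

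The ratio $p_\mu/\gamma=\int\rho(x,\cdot)\,\mu(dx)$ inherits the norm bounds and the lower bounds of $\rho$. So $p_\mu$ is $r$-regular and independent of $x$. The last statements of Lemmas \ref{lem:nets} and \ref{lem:trip}, together with Lemma \ref{lem:stab}, give the second assertion.
\end{proof}

The same construction gives the conclusion of \cite[Theorem 4.9]{Yang}, for the architecture \eqref{eq:net}, from the bound on the target density alone. The target need not be smooth or positive, and it need not come from an SDE. The setting of that theorem is the case in which $\cD$ is a single point.

\begin{corollary}\label{cor:qual}
Let $\cD$ be compact, let $x\mapsto p(\cdot|x)$ be continuous from $\cD$ to $L^1(\R^d)$, and suppose that $p(y|x)\le C_0e^{-a_0|y|^2}$ for some $C_0,a_0>0$. For every $\varepsilon>0$ there are $N$ and $h,g\in\cN_N$, which are diffeomorphisms of $\R^d$ for each $x\in\cD$, such that $\sup_x(\cL_1-H)$, $\sup_x\cL_2$ and $\mathcal{E}(g)$ are all less than $\varepsilon$.
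\end{corollary}

\begin{proof}
Fix $t\in(0,1)$ with $-\log(1-t)<\varepsilon/4$. By compactness, $p$ can be approximated in $L^1$, uniformly in $x\in\cD$, by finite sums $p^\circ(y|x)=\sum_i\chi_i(x)p_i(y)$. Here the $\chi_i$ form a smooth partition of unity on $\R^d$, and the $p_i$ are smooth densities with compact support. The density $p^*=(1-t)p^\circ+t\gamma$ is $r$-regular, say with $r=3/2$, and
\[
p\log\frac p{p^*}\le-p\log(1-t)+p\log\frac{(1-t)p+t\gamma}{p^*}.
\]
The last term is at most $p\log(1+C_0/(t\gamma))$, whose integral outside a large ball is uniformly small. Inside the ball it is at most $C_0|p-p^\circ|/(t\gamma)$. Hence we can choose $p^\circ$ so that $\sup_x\KL(p\|p^*)<\varepsilon/2$.

Apply Lemma \ref{lem:nets} to $p^*$. As shown above, both $h^{-1}$ and $g$ are $\frac r2$-accurate for $p^*$. For either sampler $G$, Eq.~\eqref{eq:q} gives
\[
\KL(p\|\nu_x^G)\le\KL(p\|p^*)+\int p\log\frac{p^*}q\le\frac\varepsilon2+K^{-r/2+o(1)}+CK^c\int_{\R^d\setminus Q_R}(1+|y|^2)\,p\,dy.
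\]
The last term is $\mathcal{O}(K^{c-a_0A^2/2})$, which tends to zero if $A$ is large. Integrating Eq.~\eqref{eq:L2pt} against $p$ bounds $\cL_2$ in the same way. Now take $K$ large.
\end{proof}

\subsection{Optimality of the exponent}\label{sec:lower}

The lower bound already holds for additive noise and the initial state $x=0$. We use Warren's theorem \cite{Warren} in the following form, which allows zero signs \cite{Goldberg}: $J$ real polynomials of degree at most $D\ge1$ in $P$ variables produce at most $(8eDJ)^P$ sign vectors in $\{-1,0,1\}^J$.

\begin{theorem}\label{thm:lower}
Let $s>1$, $T=1$ and $\sigma=I$. Let $\mathcal{G}_N$ be one of the following classes of samplers:
\begin{enumerate}
\item[(a)] all $g\in\cN_N$, with parameters of any size, invertible or not;
\item[(b)] for fixed $n$ and $\ell$, all $G_n$ built from $h,g\in\cN_N$ with parameters bounded by $N^\ell$, together with $h^{-1}$ whenever such an $h$ is a diffeomorphism.
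\end{enumerate}
There is $c_*>0$, depending only on $d,s$ and in case (b) on $n,\ell$, with the following property. For every $N\ge2$ there is a continuous drift with $\sup_t\|b(t,\cdot)\|_{\cC^{s-1}}\le1$ such that
\[
\inf_{G\in\mathcal{G}_N}\KL\big(p(\cdot|0)\,\|\,\nu_0^G\big)\ge c_*(N\log N)^{-2s/d}.
\]
\end{theorem}

\begin{proof}
Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$. Let $K$ be a large integer, and put $\psi_j(y)=\psi(Ky-j)$ for $j\in\{0,\dots,K-1\}^d$. For $\tau\in\{0,1\}^{K^d}$ define
\[
p_\tau=\gamma+c_1K^{-s}\sum_j\tau_j\psi_j,\qquad b_\tau(t,y)=\nabla\log\E\big[(p_\tau/\gamma)(y+W_{1-t})\big].
\]
We have $\|p_\tau/\gamma-1\|_{\cC^s}\le Cc_1$, and Gaussian convolution does not increase this norm. So for small $c_1=c_1(d,s)$, the function $p_\tau$ is a positive density and $\|b_\tau(t,\cdot)\|_{\cC^{s-1}}\le1$. The drift $b_\tau$ is that of F\"ollmer \cite{Follmer}. By It\^o's formula and Girsanov's theorem, the solution started at zero has the path density $(p_\tau/\gamma)(X_1)$ relative to Wiener measure. Hence $X_1$ has the density $p_\tau$.

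The map $\Psi=(\psi_j)_j$ takes values in the unit ball of $\ell^1$ and is $CK$-Lipschitz. For a probability measure $\nu$, put $\mathsf m(\nu)=\int\Psi\,d\nu$. Then
\[
\|\mathsf m(p_\tau)-\mathsf m(p_{\tau'})\|_1=c_1\|\psi\|_2^2\,K^{-s-d}\,\#\{j:\tau_j\ne\tau_j'\}.
\]
By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov}, there is a set $\mathcal{T}$ of at least $2^{K^d/8}$ vectors $\tau$ that differ pairwise in at least $K^d/8$ places. The corresponding $\mathsf m(p_\tau)$ are separated by $\Delta=c_1\|\psi\|_2^2K^{-s}/8$.

Suppose that every $\tau\in\mathcal{T}$ admits a sampler in $\mathcal{G}_N$ whose law $\nu_\tau$ satisfies $\KL(p_\tau\|\nu_\tau)\le\Delta^2/200$. By Pinsker's inequality, $\|\mathsf m(p_\tau)-\mathsf m(\nu_\tau)\|_1\le\Delta/10$. We claim that then
\begin{equation}\label{eq:capacity}
K^d\le CN\log(NK).
\end{equation}
This fails for $K=\lceil C_1(N\log N)^{1/d}\rceil$ with $C_1$ large, so the claim proves the theorem.

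In case (b), the chain rule shows that $G_n(0,z)$ is Lipschitz in the parameters, with constant $N^C(1+|z|)$. On $[0,1]^d$, the function $\gamma(h)|\det\nabla h|$ is Lipschitz in the parameters, with constant $N^C$. For both kinds of sampler, $\mathsf m(\nu_0^G)$ is thus an $(NK)^C$-Lipschitz function of $\mathcal{O}(N)$ parameters bounded by $N^\ell$. It can take at most $(NK)^{CN}$ values that are separated by $4\Delta/5$. This gives Eq.~\eqref{eq:capacity}.

In case (a) there is no such continuity bound. We instead evaluate the networks at random points that have an arithmetic structure. Let $\xi,\zeta$ be independent and uniform on $[-K,K)^d$. For $1\le i\le M$, put
\[
z_i=\xi+i\zeta-2Kk_i,
\]
where $k_i\in\mathbb{Z}^d$ is chosen so that $z_i\in[-K,K)^d$. Then $|k_i|_\infty\le M+1$, and the $z_i$ are uniform and pairwise independent. Writing $g(z)$ for $g(0,z)$, define
\[
\widehat{\mathsf m}(g)=\frac{(2K)^d}M\sum_{i=1}^M\gamma(z_i)\,\Psi(g(z_i)).
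\]
Its mean differs from $\mathsf m(\nu_0^g)$ by at most $1-\gamma(Q_K)\le\Delta/10$. Each of its $K^d$ coordinates has variance at most $(2K)^{2d}/M$. Take $M$ to be a sufficiently large fixed power of $K$. Then $\E\|\widehat{\mathsf m}(g)-\E\widehat{\mathsf m}(g)\|_1\le\Delta/20$ for every $g$.

Let $g_\tau$ be the network that generates $\nu_\tau$. By Markov's inequality and averaging over $\tau$, we can fix $\xi,\zeta$ so that $\|\widehat{\mathsf m}(g_\tau)-\mathsf m(p_\tau)\|_1\le3\Delta/10$ for at least half of the $\tau\in\mathcal{T}$. For these $\tau$, the vectors $\widehat{\mathsf m}(g_\tau)$ are separated by $2\Delta/5$.

Consider the signs of the numbers
\begin{equation}\label{eq:signs}
g_l(z_i)-j/M,\qquad1\le l\le d,\quad1\le i\le M,\quad0\le j\le M.
\end{equation}
If two networks have the same signs, then at each $z_i$ their values either both lie outside $[0,1]^d$ or differ by at most $1/M$ in each coordinate. Their vectors $\widehat{\mathsf m}$ then differ by at most $CK(2K)^d/M<2\Delta/5$. So at least $2^{K^d/8-1}$ sign vectors occur.

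To bound their number, associate with each neuron $\tanh(w\cdot z+\beta)$ the $d+2$ positive variables
\[
e^{2(w\cdot\xi+\beta)},\qquad e^{2w\cdot\zeta},\qquad e^{4Kw_1},\dots,e^{4Kw_d}.
\]
In these variables, $e^{2(w\cdot z_i+\beta)}=P_1/P_2$ for monomials $P_1,P_2$ of degree at most $(d+1)(M+1)$. The value of the neuron at $z_i$ is $(P_1-P_2)/(P_1+P_2)$. After multiplication by the positive denominators, the numbers \eqref{eq:signs} become $\mathcal{O}(M^2)$ polynomials of degree $\mathcal{O}(NM)$ in $\mathcal{O}(N)$ variables, including the outer weights and the skip matrix. Warren's theorem bounds the number of sign vectors by $(NM)^{CN}$. This proves Eq.~\eqref{eq:capacity}.
\end{proof}

\section{Examples and applications}\label{sec:examples}

\subsection{Lipschitz drift with additive noise}

Let $\sigma$ be a constant invertible matrix and $b(t,y)=By+b_0(t,y)$, where $b_0$ is continuous, bounded, and Lipschitz in $y$ uniformly in $t$. Assumption \ref{ass:sde} holds with $s=2$. Theorem \ref{thm:main} gives the uniform KL exponents $2/d$, $3/d$ and $4/d$ after zero, one and two round trips. By Theorem \ref{thm:lower}, no fixed number of round trips improves on $4/d$ over this class when the parameters are polynomially bounded.

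\subsection{Quantities of interest and passive scalar transport}

Let $F$ be bounded and measurable, and let $n\ge s/(s-1)$. Pinsker's inequality and Theorem \ref{thm:main} give
\[
\sup_\mu\big|\E F(X_T)-\E F(G_n(X_0,Z))\big|\le\|F\|_\infty\,N^{-s/d+\varepsilon}
\]
for large $N$, with networks that depend on neither $F$ nor $\mu$. This covers the target transport problem for the ABC flow in \cite[Section 5.3]{Yang}, where $F$ is the indicator of a region and $\mu$ is a cloud with a variable center. That drift has bounded derivatives of all orders and the noise is additive. Every $s$ is therefore admissible, and the best attainable error decays faster than any power of $N$, uniformly over all clouds. The other examples in \cite{Yang} have degenerate diffusion and fall outside Assumption \ref{ass:sde}.

\section{Conclusion}

We turned the qualitative convergence theorem for the PR-NF model into a rate that holds for all initial distributions, with no hypotheses on the networks. For the SDEs in Assumption \ref{ass:sde}, two single-hidden-layer networks and a fixed number of round trips attain the KL exponent $2s/d$ up to an arbitrarily small loss. A larger exponent is impossible for this model with polynomially bounded parameters, even for one initial state.

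Several questions remain. Our results concern the existence of networks, and do not address optimization or the number of training trajectories. For the uncorrected decoder we determined the exponent for one initial distribution, but we only know that its uniform exponent lies between $s/d$ and $2s/d$. It would also be useful to replace $N^\varepsilon$ by a logarithmic factor, and to treat diffusion matrices that degenerate or have no limit at infinity.

\begin{thebibliography}{99}\small

\bibitem{Aronson} D.~G. Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa, 22 (1968), pp.~607--694.

\bibitem{AronsonSerrin} D.~G. Aronson and J.~Serrin, \emph{Local behavior of solutions of quasilinear parabolic equations}, Arch. Rational Mech. Anal., 25 (1967), pp.~81--122.

\bibitem{Baptista} R.~Baptista, B.~Hosseini, N.~B. Kovachki, Y.~Marzouk, and A.~Sagiv, \emph{An approximation theory framework for measure-transport sampling algorithms}, arXiv:2302.13965.

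\bibitem{Bartlett} P.~L. Bartlett and R.~C. Williamson, \emph{The VC dimension and pseudodimension of two-layer neural networks with discrete inputs}, Neural Comput., 8 (1996), pp.~625--628.

\bibitem{Dong} H.~Dong and H.~Zhang, \emph{Schauder estimates for higher-order parabolic systems with time irregular coefficients}, Calc. Var. Partial Differential Equations, 54 (2015); arXiv:1307.5013.

\bibitem{Draxler} F.~Draxler, P.~Sorrenson, L.~Zimmermann, A.~Rousselot, and U.~K\"othe, \emph{Free-form flows: Make any architecture a normalizing flow}, AISTATS, 2024.

\bibitem{Dung} D.~D\~ung, V.~Temlyakov, and T.~Ullrich, \emph{Hyperbolic Cross Approximation}, Birkh\"auser, 2018.

\bibitem{Follmer} H.~F\"ollmer, \emph{An entropy approach to the time reversal of diffusion processes}, in Stochastic Differential Systems, Lect. Notes Control Inf. Sci. 69, Springer, 1985.

\bibitem{Geshkovski} B.~Geshkovski and D.~Ruiz-Balet, \emph{Constructive conditional normalizing flows}, arXiv:2602.08606.

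\bibitem{Goldberg} P.~W. Goldberg and M.~R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Mach. Learn., 18 (1995), pp.~131--148.

\bibitem{Hong} S.~Hong, S.~Y. Jeon, K.~Lee, E.~K. Ryu, and S.~Y. Chun, \emph{Gradient-free decoder inversion in latent diffusion models}, NeurIPS, 2024.

\bibitem{Iske} M.~Iske and C.-B. Sch\"onlieb, \emph{Expressivity of bi-Lipschitz normalizing flows: A score-based diffusion perspective}, arXiv:2605.06172.

\bibitem{Keller} T.~A. Keller, J.~W.~T. Peters, P.~Jaini, E.~Hoogeboom, P.~Forr\'e, and M.~Welling, \emph{Self normalizing flows}, ICML, 2021.

\bibitem{Loeffler} M.~L\"offler and A.~Picard, \emph{Spectral thresholding for the estimation of Markov chain transition operators}, Electron. J. Stat., 15 (2021); arXiv:1808.08153.

\bibitem{Maiorov} V.~E. Maiorov and R.~Meir, \emph{On the near optimality of the stochastic approximation of smooth functions by neural networks}, Adv. Comput. Math., 13 (2000), pp.~79--103.

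\bibitem{Menozzi} S.~Menozzi, A.~Pesce, and X.~Zhang, \emph{Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift}, J. Differential Equations, 272 (2021); arXiv:2006.07158.

\bibitem{Mhaskar} H.~N. Mhaskar, \emph{Neural networks for optimal approximation of smooth and analytic functions}, Neural Comput., 8 (1996), pp.~164--177.

\bibitem{Montanelli} H.~Montanelli and Q.~Du, \emph{New error bounds for deep ReLU networks using sparse grids}, SIAM J. Math. Data Sci., 1 (2019), pp.~78--92.

\bibitem{Saporiti} R.~Saporiti and F.~Nobile, \emph{Neural Galerkin normalizing flow for transition probability density functions of diffusion models}, arXiv:2603.18907.

\bibitem{Stetter} H.~J. Stetter, \emph{The defect correction principle and discretization methods}, Numer. Math., 29 (1978), pp.~425--443.

\bibitem{Suzuki} T.~Suzuki, \emph{Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: Optimal rate and curse of dimensionality}, ICLR, 2019.

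\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{Warren} H.~E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc., 133 (1968), pp.~167--178.

\bibitem{Yang} M.~Yang, P.~Wang, D.~del-Castillo-Negrete, Y.~Cao, and G.~Zhang, \emph{A pseudo-reversible normalizing flow for stochastic dynamical systems with various initial distributions}, arXiv:2306.05580.

\bibitem{Yang2} M.~Yang, P.~Wang, M.~Fan, D.~Lu, Y.~Cao, and G.~Zhang, \emph{Conditional pseudo-reversible normalizing flow for surrogate modeling in quantifying uncertainty propagation}, arXiv:2404.00502.

\bibitem{Zech} J.~Zech and Y.~Marzouk, \emph{Sparse approximation of triangular transports, Part I: The finite-dimensional case}, Constr. Approx., 55 (2022), pp.~919--986.

\bibitem{Zeng} L.~Zeng, X.~Wan, Y.~Wang, F.~Nobile, and T.~Zhou, \emph{A transition-density-based operator learning method for Fokker--Planck equations with various initial distributions}, arXiv:2606.09434.

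\end{thebibliography}
\end{document}
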